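# Sobolev training with data-informed subspaces: an oracle inequality and optimal scaling laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative data can be used both to fit a model and to choose its features. The generalization theory of Sobolev training has mostly kept the features fixed. We prove that, for Gaussian inputs, gradient samples allow a polynomial-time procedure to compete with the best anisotropic polynomial features in the best orthonormal basis, chosen in hindsight. The sample size does not depend on the input or output dimension. The procedure repeatedly adds eigenvectors of the residual's gradient covariance to a nested family of subspaces. As an application, consider targets whose mixed derivatives decay like $j^{-\alpha}$ along the $j$-th vector of an unknown basis. From $n$ samples of derivatives up to order $\ell$, the mean squared error is $n^{-(2\alpha-1)q/(q-\ell)+o(1)}$ for targets of degree $q$, and $n^{-(2\alpha-1)+o(1)}$ without a bound on the degree. These exponents are optimal even if the basis is known and the inputs are chosen adaptively. No dimension-free rate is possible with function values alone, with finitely many gradient projections per sample, or with fixed features.

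## 1 Introduction

Adjoint methods and automatic differentiation often deliver a gradient at about the price of a function value. Sobolev training [1] adds these data to the regression loss. In scientific applications, the same data are also used to select the input directions on which a surrogate model depends [2, 3].

Fisher, Li, Marzouk and Schorlepp [4] ask which prediction problems provably benefit from derivative data. They analyze random feature models trained on finitely many random projections of the gradient, and find no gain in function prediction at large overparameterization. Their model has no feature learning, and its scaling does not accommodate subspaces chosen from the data. They propose both as directions for future work, along with higher derivatives and solution maps of differential equations.

We give a theory with these ingredients. Its benchmark is an oracle that knows the target, chooses an ordered orthonormal basis, and expands the target in the Hermite polynomials whose indices have a small product. Such *hyperbolic crosses* are a standard source of dimension-free approximation rates. Choosing the basis is a nonconvex problem, and the eigenbasis of the target's gradient covariance can be a very poor choice. Our main result is that iterating on the residual nevertheless matches the oracle, up to a constant factor in the error and a subpolynomial factor in the sample size.

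Table 1 illustrates the consequences. With full gradients, not knowing the features costs nothing in the exponent.

| Data and method | Basis known | Basis unknown |
|---|---|---|
| Values, any method | $2\alpha-1$ | $0$ |
| Values and $O(1)$ gradient projections, any method | $2\alpha-1$ | $0$ |
| Full gradients, method linear in the labels | $(2\alpha-1)\frac{q}{q-1}$ | $0$ |
| Full gradients, any method | $(2\alpha-1)\frac{q}{q-1}$ | $(2\alpha-1)\frac{q}{q-1}$, in polynomial time |

*Table 1. The optimal exponent $\beta$ in the mean squared error $n^{-\beta+o(1)}$, uniformly in the dimension, for the class of Section 3.1. For $q=\infty$, read $q/(q-1)=1$.*

### 1.1 Main contributions

1. We prove a non-asymptotic oracle inequality for Sobolev training with learned features (Theorem 2.1). It covers vector-valued targets, derivatives of any fixed order, and arbitrary label errors with a fourth moment.
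2. We determine the minimax scaling law for power-law anisotropy in an unknown basis, and attain it in polynomial time (Theorem 3.1).
3. We show that the guarantee fails with small gradient sketches, with fixed features, or with a Hermite expansion in a single active-subspace basis (Proposition 3.2).

The main new tool is Lemma B.1. It shows that the gradient covariance, a single $d\times d$ matrix, controls the effect of a change of basis on an entire hyperbolic cross.

### 1.2 Related literature

#### 1.2.1 Derivative data with fixed features

The predictions of [4] rest on the replica method and concern frozen features. Adcock and Sui [5] show that gradient samples give compressed sensing guarantees in a stronger norm at the same sample size. Brogat-Motte et al. [6] obtain faster rates from differential observations for a prescribed kernel. In each case the basis or kernel is chosen in advance.

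#### 1.2.2 Learning features from gradients

Active subspaces [7, 8] bound the error of restricting a function to a leading eigenspace of its gradient covariance. Luo et al. [3] extend such bounds to derivative-informed operator learning and include sampling errors. These results concern one subspace. A polynomial of degree $q$ on an $s$-dimensional subspace still has of order $s^q$ coefficients, so this reduction alone gives exponents that vanish as $q$ grows.

Iterative rotations of Hermite expansions [9] and recursive feature machines [10] alternate between fitting a model and computing its gradient covariance. Zhu et al. [11] prove that this covariance, computed from a kernel predictor, recovers the central subspace of multi-index models. We know of no earlier guarantee against the best basis.

#### 1.2.3 Approximation with unknown anisotropy

Adcock, Dexter and Moraga [12] determine optimal rates for holomorphic functions of infinitely many variables. They show that learning from finitely many linear measurements is impossible without some ordering of the variables. Adcock and Gupta [13] adapt to unknown anisotropic smoothness. In both works the coordinate axes are known.

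We borrow several ideas. Enriching a subspace from the residual appears in lazy transport maps [14] and in tensor solvers [15]. Lemma B.1 is in the spirit of the quasi-optimality of the higher-order singular value decomposition [16]. Our readout step is a derivative version of Krieg's iterated Monte Carlo projection [17]. The lower bounds use Gaussian priors in the manner of Heinrich [18].

## 2 Theoretical result: generalization with data-informed subspaces

### 2.1 Setup

Let $x\sim\mathcal N(0,I_d)$, and let functions take values in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|=\|\cdot\|_2$.

Fix $\ell\ge1$ and put $\mathcal Jf=(f,\nabla f,\dots,\nabla^\ell f)$. Ordinary Sobolev training is the case $\ell=1$. The data are independent copies of a pair $(x,y)$ with
$$
y=\mathcal Jf(x)+\eta,\qquad \|\eta\|_4\le\Delta. \tag{2.1}
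$$
The error $\eta$ may be biased and may depend on $x$. We take $f$ to be a polynomial of degree at most $q$, where $q>\ell$. A general target is covered by letting $f$ be its Hermite truncation and moving the remainder into $\eta$.

Let $w=(w_1,\dots,w_d)$ be an orthonormal basis. For a nondecreasing tuple $\mathbf j=(j_1,\dots,j_r)$ in which $i$ occurs $\nu_i$ times, set
$$
\pi(\mathbf j)=\prod_i\nu_i!,\qquad h^w_{\mathbf j}(x)=\pi(\mathbf j)^{-1/2}\prod_i \mathrm{He}_{\nu_i}(\langle w_i,x\rangle).
$$
These polynomials are orthonormal. Split $\mathbf j$ into its *tail* $\mathbf j''$, consisting of the last $\min(\ell,r)$ entries, and its *head* $\mathbf j'$, consisting of the rest. The oracle spaces and the oracle error are
$$
\mathcal C_N(w)=\operatorname{span}\Big\{h^w_{\mathbf j}:\ r\le q,\ \prod_{j\in\mathbf j'}j\le N\Big\},\qquad
\varepsilon_N(f)=\inf_w\operatorname{dist}\big(f,\mathcal C_N(w)\big). \tag{2.2}
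$$
Coefficients lie in $\mathbb R^m$, and entries of tuples are counted with multiplicity. The space $\mathcal C_N(w)$ contains the usual hyperbolic cross of degree $q$. It can be much larger, because the $\ell$ largest indices are unrestricted.

### 2.2 Training procedure

Choose a number of rounds $T$, a batch size $n_0$, and $N$ with $L:=\log N\ge q$. Put
$$
B=L+4q,\qquad \delta=\frac{q}{(\ell+1)B},\qquad \mu=\lceil 4/\delta\rceil,\qquad M=128\mu .
$$
The procedure maintains a predictor $f_t$ and subspaces $U_0\subset U_1\subset\dots\subset U_{\lfloor B\rfloor}$ of $\mathbb R^d$. All are initially zero. We set $U_\infty=\mathbb R^d$.

Given these subspaces, choose an orthonormal basis $u$ that starts with a basis of $U_0$, extends it to $U_1$, and so on. The *level* $b(i)$ is the least $b$ with $u_i\in U_b$. A tuple $\mathbf j$ of length at most $q$ is *active* if $\sum_{j\in\mathbf j'}b(j)\le B$.

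Round $t=0,\dots,T-1$ has two steps. Each uses a fresh batch of $n_0$ samples and their residual labels $\rho_i=y_i-\mathcal Jf_t(x_i)$.

1. **Feature step.** From the gradient components $\rho_i^{(1)}\in\mathbb R^{d\times m}$, form
$$
\widehat H=\frac1{n_0}\sum_i\rho_i^{(1)}\rho_i^{(1)\top}.
$$
For each finite $b$, enlarge $U_b$ by the leading $M\lfloor e^b\rfloor$ eigenvectors of $\widehat H$, or by all of them if there are fewer. Update $u$ and the active tuples.

2. **Readout step.** Let $\rho_i[\mathbf j'']\in\mathbb R^m$ be the residual derivative along the directions $u_j$, $j\in\mathbf j''$. For an empty tail this is the residual value. Set
$$
\hat c_{\mathbf j}=\sqrt{\frac{\pi(\mathbf j')}{\pi(\mathbf j)}}\;\frac1{n_0}\sum_i\rho_i[\mathbf j'']\,h^u_{\mathbf j'}(x_i),\qquad
f_{t+1}=f_t+\sum_{\mathbf j\text{ active}}\hat c_{\mathbf j}h^u_{\mathbf j}. \tag{2.3}
$$

For $\ell=1$, each nonconstant weight in (2.3) takes one gradient step on a Sobolev loss sketched onto a single data-informed direction. That direction is the least important one on which the feature depends.

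### 2.3 Generalization error

**Theorem 2.1.** *There is a constant $C$, depending only on $\ell$, such that the following holds for all $d$ and $m$. If*
$$
n_0\ge N\Big[C\Big(1+\frac Tq\Big)\Big(\frac Lq\Big)^2\Big]^q, \tag{2.4}
$$
*then*
$$
\mathbb E\|f-f_T\|^2\le 2\,\varepsilon_N(f)^2+30\,\frac Lq\,\Delta^2+4\cdot3^{-T}\|f\|^2. \tag{2.5}
$$
*The procedure uses $n=2Tn_0$ samples, $T$ eigendecompositions of $d\times d$ matrices, and a number of arithmetic operations polynomial in $n$, $m$ and $d^\ell$.*

The proof is in Appendix B and rests on two facts. First, suppose a function is close to a cross in some basis. Then the eigenvectors of its gradient covariance give a slightly larger cross that loses only a small additional fraction of its squared norm. Second, subtracting the projection onto the current model barely enlarges the cross that is needed. The second fact keeps the enlargements from compounding over the rounds.

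**Remark 2.2.**

(a) Take $T$ of order $L$. Then $n=N(\log N)^{O(1)}$ for fixed $q$, and $n=N^{1+o(1)}$ whenever $q=o(\log N)$.

(b) The gradient error satisfies $\|\nabla(f-f_T)\|^2\le q\|f-f_T\|^2$.

(c) Let $\Lambda$ be any set of $D$ tuples of length at most $q$ that is closed under lowering entries. At least $j_1\cdots j_r/r!$ of its elements lie below a given $\mathbf j\in\Lambda$. Its span is therefore contained in $\mathcal C_{q!D}(w)$. This covers the leading eigenspaces of every kernel
$$
\sum_{\mathbf j}a_r\,\lambda_{j_1}\cdots\lambda_{j_r}\,h^w_{\mathbf j}(x)h^w_{\mathbf j}(x'),\qquad a_r\ge0,\quad\lambda_1\ge\dots\ge\lambda_d\ge0 .
$$
For fixed $q$, the procedure thus competes with the best such rank-$D$ model using $D(\log D)^{O(1)}$ samples.

## 3 Predictions of the theory

### 3.1 The scaling law for unknown anisotropy

Fix $\alpha>1/2$ and $c\ge1$. Let $\mathcal F(\alpha,q)$ consist of the functions of degree at most $q$ for which some orthonormal basis $w$ satisfies
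$$
\big|\mathbb E\,\partial_{w_{j_1}}\cdots\partial_{w_{j_r}}f(x)\big|\le c^r(j_1\cdots j_r)^{-\alpha}\qquad\text{for all }r\ge0\text{ and all }\mathbf j. \tag{3.1}
$$
The left side equals $\pi(\mathbf j)^{1/2}|\mathbb E[fh^w_{\mathbf j}]|$. We allow $q=\infty$, meaning any $f\in L^2$ that obeys these bounds.

The class $\mathcal F(\alpha,\infty)$ contains networks $\sum_ia_i\cos(\langle\theta_i,x\rangle+b_i)$ of any width, provided $\sum_i|a_i|\le1$ and $|\langle\theta_i,w_j\rangle|\le cj^{-\alpha}$. By the Dyson series, it also contains the normalized state at time $c$ of a discretized Schrödinger equation with Hamiltonian $H_0+\sum_j\langle w_j,x\rangle V_j$, where $\|V_j\|_{\rm op}\le j^{-\alpha}$.

**Theorem 3.1.** *Let $1\le\ell<q\le\infty$, and suppose $\mathcal Jf$ is observed exactly at $n$ inputs. Put*
$$
\beta=(2\alpha-1)\frac q{q-\ell}\quad(q<\infty),\qquad \beta=2\alpha-1\quad(q=\infty).
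$$

*(a) With Gaussian inputs and parameters depending only on $n,q,\ell$, the procedure of Section 2.2 returns $\hat f$ with*
$$
\sup_{d,m}\ \sup_{f\in\mathcal F(\alpha,q)}\mathbb E\|f-\hat f\|^2\le n^{-\beta+o(1)}.
$$

*(b) If $d/n$ exceeds a constant depending on $q$ and $\ell$, every method has worst-case error at least $n^{-\beta-o(1)}$. This includes randomized methods that are given $w$ and choose the inputs adaptively.*

### 3.2 Sketches, fixed features, and a single active basis

**Proposition 3.2.** *Consider scalar targets in $\mathcal F(\alpha,q)$. Below, $c_0>0$ depends only on $\alpha$, $\ell$ and $r$.*

*(a) Suppose each sample gives a value and $k$ directional derivatives, with inputs and directions chosen adaptively. If $n(k+1)\le d/2$, every method has worst-case mean squared error at least $c_0$.*

*(b) Let $\ell<r\le q$ be an integer. Suppose the inputs do not depend on $f$ and the predictor is linear in the labels $\mathcal Jf(x_i)$. If $n\le c_0d^{\,r-\ell}$, the worst-case mean squared error is at least $c_0$.*

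*(c) Let $3\le r\le q$ be an integer. For every $P\ge1$ there are $d$ and $f$ such that $\mathbb E[\nabla f\nabla f^\top]$ has distinct eigenvalues, and every combination of $P$ Hermite polynomials in its eigenbasis has squared error at least $c_0P^{-4\alpha/r}$.*

Part (b) applies to Sobolev-trained ridge regression with any fixed kernel or random feature model. Part (c) shows that, for $q=\infty$, the exact active-subspace basis gives no algebraic approximation rate at all. In the basis $w$, by contrast, $P$ terms give squared error $P^{-(2\alpha-1)+o(1)}$. The results of this section are proved in Appendix C.

## 4 Discussion and outlook

For the classes studied here, derivative data have two effects. At bounded degree, they multiply the optimal exponent by $q/(q-\ell)$. At every degree, they make knowledge of the relevant directions unnecessary. The second effect separates a dimension-free rate from no rate, and a model with frozen features cannot display it.

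The analysis has limits. It uses Gaussian inputs. Label errors enter (2.5) as a floor, so we do not obtain optimal rates under statistical noise of fixed size. The sample overhead is subpolynomial only when degree $o(\log N)$ suffices. This holds for (3.1), but not for general targets that are merely holomorphic in a strip. Finally, we have not shown that gradient descent on a standard neural network achieves the same guarantee.

## Appendix A. Notation and Hermite tensors

We use standard facts about Gaussian polynomials [19]. A polynomial $g$ of degree at most $q$ is determined by the symmetric tensors
$$
G_r=\mathbb E[\nabla^rg]/\sqrt{r!}\in(\mathbb R^d)^{\otimes r}\otimes\mathbb R^m,
$$
and $\|g\|^2=\sum_r|G_r|^2$. The polynomial $h^w_{\mathbf j}$ corresponds to a multiple of the symmetrization of $w_{j_1}\otimes\dots\otimes w_{j_r}$. We suppress the factor $\mathbb R^m$ from now on.

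For a tensor $G$, let $\sigma_l(G)\succeq0$ be the $d\times d$ matrix whose quadratic form at $v$ is the squared norm of the contraction of $G$ with $v$ in factor $l$. The degree $r-1$ tensor of $\partial_vg$ is $\sqrt r\,G_r(v,\cdot)$. Hence
$$
H(g):=\mathbb E[\nabla g\nabla g^\top]=\sum_r\sum_{l=1}^r\sigma_l(G_r),\qquad \operatorname{tr}H(g)\le q\|g\|^2. \tag{A.1}
$$
Iterating gives $\|\mathcal Jg\|^2\le2q^\ell\|g\|^2$. The rule $\mathrm{He}_\nu'=\nu\,\mathrm{He}_{\nu-1}$ gives
$$
\mathbb E\big[\partial_{\mathbf j''}g\cdot h_{\mathbf j'}\big]=\sqrt{\pi(\mathbf j)/\pi(\mathbf j')}\;\mathbb E[g\,h_{\mathbf j}]. \tag{A.2}
$$
Hypercontractivity [19, Chapter 5] states that every polynomial $p$ of degree at most $q$ satisfies
$$
\|p\|_4^2\le3^q\|p\|^2. \tag{A.3}
$$
This extends to vector-valued $p$ by the triangle inequality for $\|\sum_ip_i^2\|$.

For $\mathbf t\in[0,\infty]^r$, let $S(\mathbf t)$ be the minimum of $\sum_{l\in I}t_l$ over sets $I$ of $(r-\ell)_+$ positions. The function $S$ is symmetric, nondecreasing, and 1-Lipschitz in each finite entry.

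Let $\mathcal P$ be the span of the active polynomials. Its degree $r$ tensors are the symmetric elements of
$$
\sum_{S(\mathbf b)\le B}U_{b_1}\otimes\dots\otimes U_{b_r}. \tag{A.4}
$$
So $\mathcal P$ does not depend on the choice of $u$, and it grows when the $U_b$ grow. Let $\Pi_b$ project onto the span of the basis vectors of level $b$. The orthogonal projection $P$ onto $\mathcal P$ acts on tensors as
$$
\sum_{S(\mathbf b)\le B}\Pi_{b_1}\otimes\dots\otimes\Pi_{b_r}. \tag{A.5}
$$

Finally, $P_V^\perp$ is the projection onto $V^\perp$. For $A\succeq0$, $\kappa_p(A)$ is the sum of the $p$ largest eigenvalues, with $\lambda_i(A)=0$ for $i>d$. By Ky Fan's principle, it is the maximum of $\operatorname{tr}(\Pi A)$ over orthogonal projections $\Pi$ of rank at most $p$.

## Appendix B. Proof of the oracle inequality

### B.1 Comparing two chains of subspaces

A *chain* is a sequence $W_1\subset W_2\subset\cdots$ of subspaces that eventually equal $\mathbb R^d$. Let $Q^W_j$ project onto $W_j\cap W_{j-1}^\perp$, where $W_0=0$. For $\mathbf j\in\mathbb N^r$, not necessarily sorted, define
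$$
\varphi(\mathbf j)=\min\Big\{1,\ \frac{(S(\log\mathbf j)-L-2q)_+}{q}\Big\},\qquad
\Phi(g;W)=\sum_r\sum_{\mathbf j\in\mathbb N^r}\varphi(\mathbf j)\,\big|(Q^W_{j_1}\otimes\dots\otimes Q^W_{j_r})G_r\big|^2 .
$$
This is a smoothed squared distance from $g$ to a cross. It is a quadratic form in $g$, and $0\le\Phi(g;W)\le\|g\|^2$.

Put $N'=e^{3q}N$. Raising one entry from $j$ to $j+1$ increases $\varphi$ by an amount in $[0,1/(qj)]$. The increase is zero when $j\ge N'$. Indeed, either $\varphi$ is already $1$, or $S(\log\mathbf j)<\log N'$ and the minimizing set $I$ omits that entry.

**Lemma B.1.** *Let $V,W$ be chains with $\dim W_j\le\mu j$ for all $j$. Then*
$$
\Phi(g;V)\le\Phi(g;W)+\sum_{1\le j<N'}\frac1{qj}\,\kappa_{\mu j}\big(P^\perp_{V_j}H(g)P^\perp_{V_j}\big).
$$

*Proof.* Fix $r$, and replace $W$ by $V$ one tensor factor at a time. At step $l$, the earlier factors use $V$ and the later factors use $W$.

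Let $\mathbf a$ list the indices in the factors other than $l$. Let $G^{\mathbf a}$ be $G_r$ with the corresponding projections applied in those factors. These projections are mutually orthogonal and sum to the identity, so
$$
\sum_{\mathbf a}\sigma_l(G^{\mathbf a})=\sigma_l(G_r).
$$
Write $\varphi(\mathbf a,i)$ for the value of $\varphi$ with index $i$ in factor $l$. For either chain $X$, summation by parts gives
$$
\sum_i\varphi(\mathbf a,i)Q^X_i=\varphi(\mathbf a,1)I+\sum_{j<N'}\big[\varphi(\mathbf a,j+1)-\varphi(\mathbf a,j)\big]P^\perp_{X_j}.
$$
The change at step $l$ is therefore exactly $\sum_{j<N'}\operatorname{tr}[(P^\perp_{V_j}-P^\perp_{W_j})A_{j,r,l}]$, where
$$
A_{j,r,l}=\sum_{\mathbf a}\big[\varphi(\mathbf a,j+1)-\varphi(\mathbf a,j)\big]\sigma_l(G^{\mathbf a}),\qquad 0\preceq A_{j,r,l}\preceq\frac{\sigma_l(G_r)}{qj}.
$$
Set $A_j=\sum_{r,l}A_{j,r,l}$. Summing over all steps and degrees, and using (A.1), we obtain
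$$
\Phi(g;V)-\Phi(g;W)=\sum_{j<N'}\operatorname{tr}\big[(P^\perp_{V_j}-P^\perp_{W_j})A_j\big],\qquad 0\preceq A_j\preceq\frac{H(g)}{qj}. \tag{B.1}
$$

Let $A_j'=P^\perp_{V_j}A_jP^\perp_{V_j}$. It has the same eigenvalues as $A_j^{1/2}P^\perp_{V_j}A_j^{1/2}\preceq A_j$, so $\lambda_i(A_j')\le\lambda_i(A_j)$. Consequently
$$
\operatorname{tr}(P^\perp_{V_j}A_j)\le\kappa_{\mu j}(A'_j)+\sum_{i>\mu j}\lambda_i(A_j)\le\kappa_{\mu j}(A_j')+\operatorname{tr}(P^\perp_{W_j}A_j).
$$
The last step uses Ky Fan's principle and $\dim W_j\le\mu j$. Insert this in (B.1) and use the monotonicity of $\kappa_{\mu j}$. ∎

### B.2 The residual stays in a cross

**Lemma B.2.** *Let $f_*\in\mathcal C_N(w)$, and let $P$ be the projection (A.5) for any nested subspaces $U_b$. There is a chain $W$ with $\dim W_j\le\mu j$ and $\Phi(f_*-Pf_*;W)=0$.*

The dimensions of the $U_b$ play no role in this statement.

*Proof.* Let $E_i=\operatorname{span}(w_1,\dots,w_{\min(i,d)})$, and define
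$$
W_j=E_j+\Pi_\infty E_j+\sum_{b=0}^{\lfloor B\rfloor}\Pi_bE_{\lfloor je^{-\delta b}\rfloor}.
$$
This is a chain, and
$$
\dim W_j\le j\Big(2+\frac1{1-e^{-\delta}}\Big)\le j\Big(3+\frac1\delta\Big)\le\mu j.
$$

Since $\varphi$ is monotone, it suffices to show that the tensors of $f_*$ and $Pf_*$ lie in the sum of the spaces $W_{j_1}\otimes\dots\otimes W_{j_r}$ with $S(\log\mathbf j)\le L+2q$. For $f_*$ this follows from $E_j\subset W_j$.

The tensors of $Pf_*$ are combinations of
$$
\Pi_{b_1}w_{i_1}\otimes\dots\otimes\Pi_{b_r}w_{i_r},\qquad S(\log\mathbf i)\le L,\quad S(\mathbf b)\le B.
$$
Put $\bar b_l=b_l$ if $b_l$ is finite, and $\bar b_l=0$ otherwise. Then $\Pi_{b_l}w_{i_l}\in W_{j_l}$ for $j_l=\lceil i_le^{\delta\bar b_l}\rceil$.

The entries counted in $S(\mathbf b)$ sum to at most $B$. There are at most $\ell$ other entries, and each has $\bar b_l\le B$. Hence $\sum_l\bar b_l\le(\ell+1)B$. Since $\log j_l\le\log i_l+\delta\bar b_l+\log2$, we get
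$$
S(\log\mathbf j)\le L+\delta(\ell+1)B+q\log2\le L+2q.\qquad∎
$$

### B.3 Counting the active heads

Let $D$ be the number of distinct heads of active tuples in a given round. Put $K=TM$. Then $\dim U_b\le Ke^b$ throughout, so $e^{-b(i)}\le\min(1,K/i)$. With $\theta=q/L\le1$, comparison with an integral gives
$$
\sum_ie^{-(1+\theta)b(i)}\le K(1+1/\theta)\le2K/\theta .
$$
A head has length at most $q$ and total level at most $B$. For $0<z\le1/2$, it follows that
$$
D\le e^{(1+\theta)B}z^{-q}\prod_i\big(1-ze^{-(1+\theta)b(i)}\big)^{-1}\le Ne^{9q}z^{-q}e^{4zK/\theta}.
$$
Taking $z^{-1}=2+KL/q^2$ gives
$$
D\le Ne^{13q}\big(2+TML/q^2\big)^q.
$$
Both $\mu$ and $M$ are at most a constant, depending on $\ell$, times $L/q$. So for $C$ large enough, (2.4) implies
$$
n_0\ge64\cdot9^qq^\ell D\qquad\text{and}\qquad n_0\ge2^{16}\,9^q\mu N'. \tag{B.2}
$$

### B.4 The two steps of a round

Let $\mathcal P_t$ be the active space after $t$ rounds, and let $P_t$ be its projection. The spaces are nested, so $f_t\in\mathcal P_t$. Define
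$$
g_t=f-f_t,\qquad a_t=\|f-P_tf\|^2,\qquad e_t=f_t-P_tf.
$$
Then $\|g_t\|^2=a_t+\|e_t\|^2$. In the next two lemmas, the expectation is over the fresh batch only.

**Lemma B.3.** *The feature step satisfies*
$$
\mathbb E\,a_{t+1}\le\varepsilon_N(f)^2+\|e_t\|^2+\tfrac1{16}\|g_t\|^2+10(L/q)\Delta^2.
$$

*Proof.* Let $V_j$ be the span of the leading $\min(Mj,d)$ eigenvectors of $\widehat H$.

If $\varphi(\mathbf j)<1$, some set $I$ of $(r-\ell)_+$ positions has $\sum_{l\in I}\log j_l<L+3q$. Put $b_l=\lceil\log j_l\rceil$ on $I$ and $b_l=\infty$ elsewhere. Then $S(\mathbf b)\le B$, and $V_{j_l}\subset U_{b_l}$ after the update.

The part of $g_t$ carried by tuples with $\varphi<1$ has symmetric tensors, so it lies in $\mathcal P_{t+1}$ by (A.4). The rest has squared norm at most $\Phi(g_t;V)$. Since $f_t\in\mathcal P_{t+1}$,
$$
a_{t+1}\le\Phi(g_t;V). \tag{B.3}
$$

Take any $w$ and any $f_*\in\mathcal C_N(w)$. Let $W$ be the chain of Lemma B.2 for $P_t$. The nonnegative form $\Phi(\cdot\,;W)$ has $(I-P_t)f_*$ in its kernel, so
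$$
\Phi(g_t;W)\le\|(I-P_t)(f-f_*)-e_t\|^2\le\|f-f_*\|^2+\|e_t\|^2. \tag{B.4}
$$

It remains to bound the sum in Lemma B.1. Let $\bar H=\mathbb E\widehat H$. Since $\nabla g_t=\rho^{(1)}-\eta^{(1)}$, we have $H(g_t)\preceq2\bar H+2\,\mathbb E[\eta^{(1)}\eta^{(1)\top}]$. Ky Fan's principle and the Cauchy–Schwarz inequality give
$$
\kappa_{\mu j}\big(P^\perp_{V_j}H(g_t)P^\perp_{V_j}\big)\le2\mu j\,\lambda_{Mj+1}(\widehat H)+2\sqrt{\mu j}\,|\bar H-\widehat H|+2\Delta^2.
$$
Also $\sum_{j\ge1}\lambda_{Mj+1}(\widehat H)\le\operatorname{tr}\widehat H/M$. The sum in Lemma B.1 is therefore at most
$$
\frac1q\Big[\frac{\operatorname{tr}\widehat H}{64}+4\sqrt{\mu N'}\,|\bar H-\widehat H|+2(1+4L)\Delta^2\Big]. \tag{B.5}
$$
By independence of the samples, (A.1) and (A.3),
$$
\mathbb E\operatorname{tr}\widehat H\le2q\|g_t\|^2+2\Delta^2,\qquad
\mathbb E|\bar H-\widehat H|\le\frac{\|\rho^{(1)}\|_4^2}{\sqrt{n_0}}\le\frac{2\cdot3^qq\|g_t\|^2+2\Delta^2}{\sqrt{n_0}}.
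$$
Using (B.2) and $L\ge2$, the expectation of (B.5) is at most $\|g_t\|^2/16+10(L/q)\Delta^2$. Combine this with (B.3) and (B.4), and take the infimum over $w$ and $f_*$. ∎

**Lemma B.4.** *The readout step satisfies $\mathbb E\|e_{t+1}\|^2\le\frac1{16}\|g_t\|^2+2\Delta^2$.*

*Proof.* Since $f_t\in\mathcal P_{t+1}$,
$$
\|e_{t+1}\|^2=\sum_{\mathbf j\text{ active}}\big|\hat c_{\mathbf j}-\mathbb E[g_th^u_{\mathbf j}]\big|^2 .
$$
By (A.2) and $\pi(\mathbf j')\le\pi(\mathbf j)$, the bias of $\hat c_{\mathbf j}$ has norm at most $|\mathbb E(\eta[\mathbf j'']h^u_{\mathbf j'})|$. For a fixed tail, the polynomials $h^u_{\mathbf j'}$ are orthonormal. By Bessel's inequality, the squared biases sum to at most
$$
\sum_{\mathbf j''}\|\eta[\mathbf j'']\|^2\le\Delta^2.
$$

For the variances, sum first over tails, using $\sum_{\mathbf j''}|\rho[\mathbf j'']|^2\le|\rho|^2$. By the Cauchy–Schwarz inequality and (A.3), their sum is at most
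$$
\frac1{n_0}\sum_{\mathbf j'}\mathbb E\big[|\rho|^2(h^u_{\mathbf j'})^2\big]\le\frac{3^qD}{n_0}\|\rho\|_4^2\le\frac{3^qD}{n_0}\big(4\cdot3^qq^\ell\|g_t\|^2+2\Delta^2\big).
$$
Now apply (B.2). ∎

### B.5 Proof of Theorem 2.1

Let $Z_t=\mathbb E[a_t+4\|e_t\|^2]$, with the expectation now over all batches. Lemmas B.3 and B.4 give
$$
\begin{aligned}
Z_{t+1}&\le\varepsilon_N(f)^2+18(L/q)\Delta^2+\mathbb E\big[\tfrac5{16}a_t+\tfrac{21}{16}\|e_t\|^2\big]\\
&\le\varepsilon_N(f)^2+18(L/q)\Delta^2+\tfrac13Z_t .
\end{aligned}
$$
Since $Z_0\le4\|f\|^2$ and $\mathbb E\|g_T\|^2\le Z_T$, iteration proves (2.5).

Each round has at most $D(d+1)^\ell\le n_0(d+1)^\ell$ active tuples. Store $f_t$ as a sum of $t$ corrections, each in its own basis. Evaluating $\mathcal Jf_t$, updating the subspaces and computing (2.3) then take polynomially many operations. ∎

## Appendix C. Proofs of the scaling laws

### C.1 Upper bounds

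*Proof of Theorem 3.1(a).* Let $w$ satisfy (3.1). In this basis, the degree $r$ tensor of $f$ has entries of norm at most $c^r(j_1\cdots j_r)^{-\alpha}/\sqrt{r!}$. Its squared norm is therefore at most $(c^2\zeta(2\alpha))^r/r!$, where $\zeta$ is the Riemann zeta function. In particular, $\|f\|$ is bounded uniformly in $d$ and $m$.

Suppose the $r-\ell$ smallest entries of a tuple have product greater than $N$. Then all $r$ entries have product greater than $N^{r/(r-\ell)}$. For $0<s<2\alpha-1$, the truncation of $f$ at any finite degree $q>\ell$ thus satisfies
$$
\varepsilon_N^2\le N^{-sq/(q-\ell)}\sum_{r\ge0}\frac{(c^2\zeta(2\alpha-s))^r}{r!}=C_sN^{-sq/(q-\ell)}, \tag{C.1}
$$
where $C_s$ does not depend on $q$.

Take $T=\lceil L\log L\rceil$, so that $3^{-T}$ is smaller than any fixed power of $1/N$. Take the least $n_0$ allowed by (2.4). For fixed finite $q$, we have $\Delta=0$ and $2Tn_0=N^{1+o(1)}$.

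For $q=\infty$, run the procedure with degree $q_N=\lceil L/\sqrt{\log L}\rceil$. The factor multiplying $N$ in (2.4) has logarithm $O(L\log\log L/\sqrt{\log L})$. So again $2Tn_0=N^{1+o(1)}$. By (A.3), we may take
$$
\Delta=\sum_{r>q_N}\Big(\frac{2r^\ell\,(3c^2\zeta(2\alpha))^r}{r!}\Big)^{1/2}=e^{-(1/2+o(1))L\sqrt{\log L}}.
$$
This is also smaller than any fixed power of $1/N$, and it bounds the $L^2$ norm of the discarded part of $f$.

In both cases, choose the largest integer $N$ with $2Tn_0\le n$, so that $N=n^{1-o(1)}$. Apply Theorem 2.1 and (C.1), and let $s\uparrow2\alpha-1$. ∎

If $w$ is known, fix $U_b=\operatorname{span}\{w_j:j\le e^b\}$ and run only the readout steps. The active space then contains $\mathcal C_N(w)$, and the predictor is linear in the labels. Section B.3, Lemma B.4 and (C.1) remain valid for $\ell=0$ as well. This gives the upper bounds in the "basis known" column of Table 1, and the $P$-term rate quoted after Proposition 3.2.

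### C.2 Lower bounds

**Lemma C.1.** *Let $h_1,\dots,h_D$ be orthonormal, and let $f=\sum_ia_ih_i$ with $a$ uniform on $[-\tau,\tau]^D$. Every method that adaptively observes at most $D/2$ linear functionals of $f$ satisfies $\mathbb E\|f-\hat f\|^2\ge c_1\tau^2D$, where $c_1>0$ is an absolute constant.*

*Proof.* Rescale so that $\tau=1$, and condition on the method's internal randomness. Let $\hat a$ be the coefficient vector of $\hat f$.

First suppose instead that $a\sim\mathcal N(0,I_D)$. Given the observations, the component of $a$ orthogonal to the queried functionals is standard Gaussian in dimension at least $D/2$. For $\epsilon>0$, it follows that
$$
\mathbb P\big(|a-\hat a|^2\le\epsilon D\big)\le e^D\,\mathbb E\,e^{-|a-\hat a|^2/\epsilon}\le e^D(\epsilon/2)^{D/4}.
$$
The uniform density is at most $(\pi e/2)^{D/2}$ times the Gaussian density. For a small absolute $\epsilon$, the same event therefore has probability at most $1/2$ under the uniform law. ∎

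*Proof of Theorem 3.1(b).* It suffices to treat scalar targets. Fix an integer $r$ with $\ell<r\le q$, and split the first $rs$ coordinates into $r$ blocks of size $s$. The $D=s^r$ products of one coordinate from each block are orthonormal. Every combination with coefficients bounded by $\tau=(rs)^{-\alpha r}$ satisfies (3.1) in the standard basis.

One sample reveals at most $(2rs)^\ell$ linear functionals of such a combination. Choose
$$
s=\big\lceil(2n(2r)^\ell)^{1/(r-\ell)}\big\rceil,
$$
so that the total is at most $D/2$. Whenever $d\ge rs$, Lemma C.1 gives an error of at least a constant times $n^{-(2\alpha-1)r/(r-\ell)}$. Take $r=q$ if $q$ is finite, and take $r$ arbitrarily large otherwise. ∎

The same argument with $k+1$ functionals per sample gives the remaining lower bounds in the "basis known" column of Table 1.

*Proof of Proposition 3.2.*

(a) If $a\in[-d^{-1/2},d^{-1/2}]^d$, then $\langle a,x\rangle$ satisfies (3.1) with $w_1$ parallel to $a$. Apply Lemma C.1 with $D=d$.

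(b) Condition on the inputs and on the method's randomness. The predictor then lies in a fixed space of dimension at most $n\binom{d+\ell}{\ell}$.

The $\binom dr$ products of $r$ distinct coordinates are orthonormal. After multiplication by $(r!)^{-\alpha}$, each satisfies (3.1) in a permuted basis. By Bessel's inequality, the average squared error over these targets is at least
$$
(r!)^{-2\alpha}\Big(1-n\binom{d+\ell}{\ell}\Big/\binom dr\Big).
$$
This is at least $(r!)^{-2\alpha}/2$ when $n\le c_0d^{\,r-\ell}$ and $c_0$ is small.

(c) Put $d=\lceil(2\,r!\,P)^{1/r}\rceil$ and $t=d^{-2\alpha}/\sqrt{3\,r!}$. Let $v$ be the first coordinate vector. Choose an orthonormal basis $u$ with $\langle u_i,v\rangle=d^{-1/2}$ for all $i$. Let $H$ have eigenbasis $u$ and distinct eigenvalues in $[2t^2,3t^2]$. Define
$$
Q=(H-t^2vv^\top)^{1/2},\qquad f(x)=\frac t{\sqrt r}\,\frac{\mathrm{He}_r(x_1)}{\sqrt{r!}}+\frac12\big(x^\top Qx-\operatorname{tr}Q\big).
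$$
We have $|Q_{ij}|\le\sqrt3\,t\le(ij)^{-\alpha}$ and $t\sqrt{(r-1)!}\le1$. So (3.1) holds in the standard basis.

Since $r\ge3$, the gradients of the two terms have different Hermite degrees. Hence $\mathbb E[\nabla f\nabla f^\top]=t^2vv^\top+Q^2=H$.

In the basis $u$, each squared coefficient of $\mathrm{He}_r(x_1)/\sqrt{r!}$ is at most $r!/d^r$. Any $P$ terms therefore capture at most half of its squared norm. The squared error is at least $t^2/(2r)\ge c_0P^{-4\alpha/r}$. ∎
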